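\documentclass{article}

\usepackage{amsfonts,amssymb}
\usepackage[leqno]{amsmath}
\usepackage{amsthm}
\usepackage[small]{titlesec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SP}{\textup{\tiny SP}}
\newcommand{\SPC}{\textup{\tiny SPC}}
\newcommand{\cconv}{\overline{\operatorname{conv}}}

\title{\bf Parabolic optimal control with pointwise fixings:\\
  A short convergence proof for branch-and-bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the convergence theorem underlying the
  branch-and-bound algorithm of Buchheim, Gr\"utering, and Meyer for
  parabolic control problems with binary switches of bounded variation.
  The theorem says that, as the switch is fixed on finer and finer sets
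  of time points, the diameter of the feasible set and the gap of its
  convex relaxation tend to zero. We obtain both assertions by enclosing
  the feasible set in one ball and one half-space. The argument also shows
  that the gap is at most linear in the spacing of the fixings, and this
  order is best possible.

  \medskip\noindent
  \textbf{Keywords.} Binary optimal control, bounded variation, convex
  relaxation, branch-and-bound
\end{abstract}

\section{Introduction}

Control problems with on/off decisions are often treated by relaxing the
binary control and rounding the result, for instance by Sum-Up
Rounding~\cite{SBD12} or Combinatorial Integral
Approximation~\cite{SJK11}. If the number of switchings is limited, the
rounded control need not be close to optimal. Buchheim, Gr\"utering, and
Meyer have developed a global method for this situation. They describe
convex relaxations in~\cite{partI}, solve them by outer approximation
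in~\cite{partII}, and embed them in a branch-and-bound algorithm
in~\cite{partIII}; see also the thesis~\cite{Gru24}.

Their problem, which is also the subject of this note, reads
\begin{equation}\tag{P}\label{eq:P}
\left\{\quad
\begin{aligned}
\min\quad & J(y,u)=\tfrac12\|y-y_{\textup d}\|_{L^2(Q)}^2
            +\tfrac\alpha2\|u-\tfrac12\|_{L^2(0,T)}^2\\
\text{s.t.}\quad & \partial_t y-\Delta y=u(t)\,\psi(x)
            \quad\text{in }Q:=\Omega\times(0,T),\\
 & y=0\ \text{ on }\partial\Omega\times(0,T),\qquad
   y(0)=y_0\ \text{ in }\Omega,\\
 & u\in D\;.
\end{aligned}\right.
\end{equation}
The data are a bounded Lipschitz domain $\Omega\subset\R^d$, numbers $T>0$
and $\alpha\ge0$, and $\psi\in H^{-1}(\Omega)$, $y_0\in L^2(\Omega)$,
$y_{\textup d}\in L^2(Q)$. The combinatorial constraints are encoded in a
set $D$ of $\{0,1\}$-valued functions, about which we assume only that
\begin{equation}\tag{D1}\label{eq:D1}
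  D\text{ is bounded in }BV(0,T)\;.
\end{equation}
In~\cite{partIII}, the set $D$ is also required to be closed in $L^p(0,T)$
for a fixed $p\in[1,\infty)$. This plays no role here.

The algorithm branches by prescribing the value of $u$ at single time
points. That finitely many such decisions suffice for any given accuracy
rests on \cite[Thm.~3.1]{partIII}: if the spacing $\Delta\tau$ of the
fixing points tends to zero, then so do the diameters of the feasible sets
and the gaps between the subproblems and their convexifications.

The only earlier proof known to us is the one in~\cite{partIII}.\footnote{All
statement numbers and comparisons refer to the arXiv version. We have not
compared with the text of~\cite{Gru24} or of a journal version.} It
compares pairs of feasible controls. We instead compare each control with
a single step function $\bar u$, which is read off from the fixings and
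need not be feasible. This simplifies each stage of the argument:
\begin{itemize}
\item[--] In~\cite{partIII}, the switchings of two controls are counted
  jointly, with a case distinction according to whether neighboring fixings
  agree. We only need that a control equals $\bar u$ on every grid interval
  in which it does not switch.
\item[--] In~\cite{partIII}, the diameter is then transferred to the closed
  convex hull, and a separate estimate bounds the oscillation of the
  objective on the hull. We write down two convex inequalities for the
  binary controls, a ball around $\bar u$ and a half-space given by the
  tangent of the objective at $\bar u$. They hold on the hull by its
  definition, and each gives one assertion; see Section~\ref{sec:main}.
\item[--] The oscillation estimate in~\cite{partIII} uses the inequality
  $\big|\|a\|^2-\|b\|^2\big|\le\|a-b\|^2$, which fails for $a=2b\ne0$. The
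  step can be repaired by Lipschitz continuity on bounded subsets of
  $L^2(0,T)$, but this yields a gap of order $\sqrt{\Delta\tau}$ only. The
  half-space makes the step unnecessary and gives the optimal order
  $\Delta\tau$; see Example~\ref{ex:sharp}.
\end{itemize}

The tools are classical. Approximating a function of bounded variation by
a step function is standard~\cite{DL93}, and counting switchings in order
to bound the measure of a set of disagreement is the idea
of~\cite{partIII}. Bounding a relaxation error by a Taylor remainder is
familiar from finite-dimensional global optimization; see,
e.g.,~\cite{BM12,BMC13}. Our contribution is the short proof obtained by
combining them. The separation algorithms and the discretization error
estimates of~\cite{partIII} concern the computation of the bounds. They are
neither used nor reproved here.

\section{Preliminaries}\label{sec:pre}

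This section fixes the notation for the objective and for the controls.
Norms and inner products without a subscript are those of $L^2(0,T)$.

\subsection{Solution mapping}

For a source term in $L^2(0,T;H^{-1}(\Omega))$ and an initial value in
$L^2(\Omega)$, the heat equation with homogeneous Dirichlet conditions has
a unique weak solution in
$L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$, which depends
linearly and continuously on these data~\cite[Ch.~III]{Lio71}. The state
in~\eqref{eq:P} is therefore $Su=Ku+\zeta$, with a bounded linear operator
$K\colon L^2(0,T)\to L^2(Q)$ and a fixed $\zeta\in L^2(Q)$. Put
\[
  f(u):=J(Su,u),\qquad \kappa:=\tfrac12\big(\|K\|_{\textup{op}}^2+\alpha\big)\;.
\]
The tangent of $f$ at a point $\bar u\in L^2(0,T)$ is the continuous affine
function
\[
  \ell_{\bar u}(u):=f(\bar u)
  +\big(S\bar u-y_{\textup d},K(u-\bar u)\big)_{L^2(Q)}
  +\alpha\big(\bar u-\tfrac12,u-\bar u\big)\;.
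\]
Expanding the squares gives
$f(u)-\ell_{\bar u}(u)=\tfrac12\|K(u-\bar u)\|_{L^2(Q)}^2
+\tfrac\alpha2\|u-\bar u\|^2$, so that
\begin{equation}\label{eq:tangent}
  \ell_{\bar u}(u)\le f(u)\le\ell_{\bar u}(u)+\kappa\|u-\bar u\|^2
  \qquad\forall u\in L^2(0,T)\;.
\end{equation}

\subsection{Functions of bounded variation}

A binary function $u\in BV(0,T)$ agrees almost everywhere with a step
function having $|u|_{BV(0,T)}$ jumps in $(0,T)$, its \emph{switching
points}. By~\eqref{eq:D1}, there is an integer $\sigma\ge0$ such that every
$u\in D$ has at most $\sigma$ of them. As in~\cite{partIII}, point values
refer to the right-continuous representative, which we extend to $[0,T]$ by
one-sided limits. Thus $u$ is constant on $[a,b]$ whenever it has no
switching point in $(a,b]$.

The closed convex hull $\cconv$ is taken in $L^p(0,T)$ in~\cite{partIII}.
For a set of binary functions, it consists of $[0,1]$-valued functions and
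does not depend on $p\in[1,\infty)$. Indeed, for $|w|\le1$ and
$1\le p\le q<\infty$, we have $\|w\|_{L^q}^q\le\|w\|_{L^p}^p$ and
$\|w\|_{L^p}\le T^{1/p-1/q}\|w\|_{L^q}$. We may hence take $p=2$.

\section{Convergence under fixings}\label{sec:main}

A node of the branch-and-bound tree is specified by $N\ge1$ points
$0\le\tau_1<\dots<\tau_N<T$ and values $c_1,\dots,c_N\in\{0,1\}$. Its
feasible set is
\[
  D_\SP:=\{u\in D\colon u(\tau_j)=c_j\text{ for }j=1,\dots,N\}\;,
\]
and the corresponding subproblem and its convexification are
\begin{align}
  v_\SP&:=\inf\{f(u)\colon u\in D_\SP\}\;,\tag{SP}\label{eq:SP}\\
  v_\SPC&:=\inf\{f(u)\colon u\in\cconv(D_\SP)\}\;.\tag{SPC}\label{eq:SPC}
\end{align}
If $D_\SP$ is empty, both problems are infeasible and their values agree;
the diameters and the gap $v_\SP-v_\SPC$ are then read as zero. With
$\tau_0:=0$ and $\tau_{N+1}:=T$, the spacing of the fixings is
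\[
  \Delta\tau:=\max_{j=0,\dots,N}(\tau_{j+1}-\tau_j)\;.
\]
The following result is \cite[Thm.~3.1]{partIII}, supplemented by explicit
bounds.

\begin{theorem}\label{thm:main}
  For every choice of fixings,
  \begin{itemize}
  \item[(i)] the sets $D_\SP$ and $\cconv(D_\SP)$ have diameter at most
    $2\sqrt{\sigma\Delta\tau}$ in $L^2(0,T)$, and
  \item[(ii)] $0\le v_\SP-v_\SPC\le\kappa\sigma\Delta\tau$.
  \end{itemize}
  In particular, along any sequence of fixings with $\Delta\tau\to0$, both
  diameters and the difference between the optimal values of~\eqref{eq:SP}
  and~\eqref{eq:SPC} tend to zero.
\end{theorem}

\begin{proof}
  We may assume $D_\SP\neq\emptyset$. Set $c_0:=c_1$ and define
  $\bar u:=c_j$ on $(\tau_j,\tau_{j+1}]$ for $j=0,\dots,N$. Let
  $u\in D_\SP$. If $u$ has no switching point in $(\tau_j,\tau_{j+1}]$,
  then $u=\bar u$ there, by the fixing at $\tau_j$ (at $\tau_1$ if $j=0$).
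  So $u$ differs from $\bar u$ on at most $\sigma$ of these disjoint
  intervals, and $|u-\bar u|\le1$ gives
  \begin{equation}\label{eq:ball}
    \|u-\bar u\|^2\le\sigma\Delta\tau\;.
  \end{equation}
  Inserting this into~\eqref{eq:tangent} and using $f(u)\ge v_\SP$, we get
  \begin{equation}\label{eq:half}
    \ell_{\bar u}(u)\ge v_\SP-\kappa\sigma\Delta\tau\;.
  \end{equation}
  Each of~\eqref{eq:ball} and~\eqref{eq:half} defines a closed convex
  subset of $L^2(0,T)$, so both hold for all $u\in\cconv(D_\SP)$.
  Now~\eqref{eq:ball} gives~(i). Since $f\ge\ell_{\bar u}$,
  inequality~\eqref{eq:half} gives the upper bound in~(ii), and the lower
  bound holds because $D_\SP\subseteq\cconv(D_\SP)$.
\end{proof}

The bounds do not depend on the values $c_j$. This yields
\cite[Cor.~3.2]{partIII} with an explicit number of fixings.

\begin{corollary}
  Let $D\ne\emptyset$, let $v$ be the optimal value of~\eqref{eq:P}, and
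  let $\varepsilon>0$. Choose $N\ge1$ with
  $N+1\ge\kappa\sigma T/\varepsilon$ and put $\tau_j:=jT/(N+1)$. Then the
  smallest of the values $v_\SPC$, taken over all $c\in\{0,1\}^N$, lies in
  $[v-\varepsilon,v]$.
\end{corollary}

\begin{proof}
  The finitely many sets $D_\SP$ have union $D$, so the smallest of the
  values $v_\SP$ is $v$. Apply Theorem~\ref{thm:main}(ii) with
  $\Delta\tau=T/(N+1)$ to each nonempty set.
\end{proof}

A branching depth of order $1/\varepsilon$ therefore suffices to bring the
dual bound within $\varepsilon$ of the optimum. Finally, we show that the
bounds of Theorem~\ref{thm:main} can in general be improved by at most a
constant factor.

\begin{example}\label{ex:sharp}
  Let $D$ consist of all binary controls with at most $\sigma\ge1$
  switching points. Take $N>\sigma$ and $\tau_j=jT/(N+1)$, let
  $c_1,\dots,c_{\sigma+1}$ alternate, and let $c_j=c_{\sigma+1}$ for
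  $j>\sigma+1$. Then $D_\SP$ consists of the controls that start with the
  value $c_1$, switch once in each of the intervals $(\tau_j,\tau_{j+1}]$,
  $j=1,\dots,\sigma$, and switch nowhere else. Moving all switching points
  to the right ends of their intervals, or all towards the left ends,
  produces two binary functions in the closure of $D_\SP$. Up to a null
  set, they differ precisely on $(\tau_1,\tau_{\sigma+1})$. Both diameters
  are thus at least $\sqrt{\sigma\Delta\tau}$.

  Now let $\psi$, $y_0$, and $y_{\textup d}$ be zero and $\alpha>0$, so
  that $\kappa=\alpha/2$. Every binary control has objective value
  $\alpha T/8$. The midpoint of the two functions above belongs to
  $\cconv(D_\SP)$ and has objective value $\alpha(T-\sigma\Delta\tau)/8$.
  Hence $v_\SP-v_\SPC\ge\tfrac14\kappa\sigma\Delta\tau$.\qed
\end{example}

\end{document}
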